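\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Consistency for Truncated Null Models\\
in One-Sided Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of a Gaussian or skew-normal null
distribution from right-truncated test statistics. Seo, Lim, Choi and Jeong
proved that this estimator is consistent, and deduced that their empirical
Bayes $p$-values are asymptotically exact. Their proof controls the
log-likelihood uniformly over the parameter space, and Wald's classical proof
controls it uniformly over each member of a finite cover. We give a proof that
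needs no uniform control. Written in terms of sample quantiles, the negative
log-likelihood is made of two integrals with nonnegative integrands, and
Fatou's lemma applies to both along any convergent subsequence of estimates.
The complete argument takes about one page, treats both models together, and
gives almost sure convergence.
\end{abstract}

\section{Introduction}

\subsection{Null Estimation in One-Sided Multiple Testing}
Suppose that statistics $X_i\sim N(\mu_i,1)$, $i=1,\dots,m$, are used to test
$\mu_i\le0$ against $\mu_i>0$, and write $\phi$ and $\Phi$ for the standard
Gaussian density and distribution function. The usual $p$-value $1-\Phi(X_i)$
is conservative when $\mu_i<0$. To recover the lost power, \citet{seo2025}
place a prior on the null means and replace $\Phi$ by an estimate of the
marginal null distribution. Following the zero assumption of
\citet{efron2004}, they fit this distribution to the statistics that fall below
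a cutoff $\xi$.

Their main theoretical result is the consistency of the maximum likelihood
estimator (MLE) under a point-mass prior (their Theorem~1) and under a
half-normal prior (their Theorem~2). The purpose of this note is to prove both
theorems more simply.

\subsection{Problem Setting}
The two priors lead to a Gaussian density and to a skew-normal density
\citep{azzalini1985}, respectively:
\begin{align}
f_\theta(z)&=\phi(z-\theta),
&&\theta\in\Omega=\mathbb R, \tag{G}\label{G}\\
f_\theta(z)&=\frac{2}{\sqrt{1+\theta^2}}\,
\phi\!\left(\frac{z}{\sqrt{1+\theta^2}}\right)
\Phi\!\left(-\frac{\theta z}{\sqrt{1+\theta^2}}\right),
&&\theta\in\Omega=[0,\infty). \tag{SN}\label{SN}
\end{align}
In either model, let $F_\theta$ be the distribution function of $f_\theta$, fix
$\xi\in\mathbb R$, and put
\[
f_\theta^T(z)=\frac{f_\theta(z)}{F_\theta(\xi)}\,\mathbb I(z\le\xi).
\]
The data $Z_1,Z_2,\dots$ are i.i.d.\ with density $f^T_{\theta_0}$, where
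$\theta_0\in\Omega$. The sample and population criteria are
\[
M_n(\theta)=\frac1n\sum_{i=1}^n\log f_\theta^T(Z_i),
\qquad
M(\theta)=\mathbb E\bigl[\log f_\theta^T(Z_1)\bigr].
\]
The theorems of \citet{seo2025} state that a maximizer of $M_n$ over a compact
set $\Theta\ni\theta_0$ converges to $\theta_0$ in probability, where
$\Theta\subset\mathbb R$ in model \eqref{G} and $\Theta\subset(0,\infty)$ in
model \eqref{SN}.

\subsection{Existing Proofs and Their Applicability}
The law of large numbers gives $M_n(\theta)\to M(\theta)$ for fixed $\theta$.
The difficulty is that the MLE moves with the data, and the available proofs
differ in how they handle this.

\citet{seo2025} show that $\sup_\Theta|M_n-M|\to0$ in probability by
bracketing, and then apply an argmax theorem. The brackets come from a bound on
the score. In model \eqref{SN}, this bound requires a Mills ratio inequality
and differentiation of $F_\theta(\xi)$ under the integral sign, while
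identifiability is obtained from analytic continuation and the formula for the
skew-normal mean.

A shorter route, which also gives almost sure convergence in both models, is
that of \citet{wald1949}; see \citet[Theorem~17]{ferguson1996} and
\citet[Theorem~5.14]{vaart1998}. One forms the supremum of $\log f^T_\theta$
over a ball of parameters, checks that it is measurable and has an integrable
upper bound, and shrinks the ball using monotone convergence. One then covers
the parameters away from $\theta_0$ by finitely many such balls and applies the
law of large numbers to each supremum.

For a concave log-likelihood the covering can be avoided; see, for example,
\citet[Section~6.1]{pinelis2016}. This settles model \eqref{G}. In model
\eqref{SN}, however, $M_n(\theta)=-\log\theta+O(1)$ as $\theta\to\infty$ for
every sample, so $M_n$ is never concave on $\Omega$.

The ideas closest to ours come from other problems. Proving strong laws through
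an almost surely convergent (Skorokhod) representation of the empirical
distributions is a method of \citet{cuesta1986,cuesta1988}, and sample
quantiles are the one-dimensional form of that representation. Replacing
uniform convergence by a one-sided inequality along convergent sequences is the
epi-convergence approach to stochastic optimization
\citep{dupacova1988,zervos1999}. The inequality we need is an instance of
Fatou's lemma for varying measures \citep{serfozo1982,feinberg2014}. We borrow
these ideas, but our proof invokes none of the cited results.

\subsection{Our Contributions}
What is offered here is a simpler proof for these two models, not a new general
principle.
\begin{itemize}
\item We handle the moving estimator with the ordinary Fatou lemma, using only
that $f_\theta(z)$ is jointly continuous and lies between $0$ and $1$. There
are no derivatives, brackets, local suprema or finite covers. Even the
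continuity of $M$ and of the normalizing constant $F_\theta(\xi)$ need not be
checked.
\item We obtain integrability and identifiability from one observation:
truncation keeps the skewing factor in \eqref{SN} away from zero, so the
parameter can be read from the left tail.
\item As a by-product, we allow the boundary value $\theta_0=0$ in \eqref{SN},
which is the standard Gaussian null. A few further lines remove the compactness
assumption.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:2} states the results and
Section~\ref{sec:3} discusses their scope. Appendix~\ref{app:a} contains the
entire consistency proof. Appendix~\ref{app:b} treats noncompact parameter
spaces and is not needed for the theorems of \citet{seo2025}.

\section{Results}\label{sec:2}

\subsection{Consistency of the Maximum Likelihood Estimator}
We begin with the population criterion.

\begin{lemma}\label{lem:1}
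In either model, $M$ is finite on $\Omega$, and $M(\theta)<M(\theta_0)$ for
every $\theta\in\Omega\setminus\{\theta_0\}$.
\end{lemma}

The next statement contains Theorems~1 and~2 of \citet{seo2025}. Both it and
Lemma~\ref{lem:1} are proved in Appendix~\ref{app:a}.

\begin{theorem}\label{thm:1}
In either model, let $\Theta\subset\Omega$ be compact with
$\theta_0\in\Theta$. Let $\hat\theta_n\in\Theta$ be an MLE or, more generally,
any estimator satisfying $M_n(\hat\theta_n)\ge M_n(\theta_0)$. Then
$\hat\theta_n\to\theta_0$ almost surely, and hence in probability.
\end{theorem}

Compactness serves only to keep the estimates bounded. Appendix~\ref{app:b}
shows that the likelihood does this by itself.

\begin{corollary}\label{cor:1}
Theorem~\ref{thm:1} holds for every set $\Theta\subset\Omega$ containing
$\theta_0$, compact or not.
\end{corollary}

\subsection{Empirical Bayes $p$-Values}
Let $p_i^{\mathrm{EB}}=1-F_{\hat\theta_n}(X_i)$ and
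$p_i^{\mathrm{oracle}}=1-F_{\theta_0}(X_i)$. By Theorem~\ref{thm:1}, almost
surely $f_{\hat\theta_n}\to f_{\theta_0}$ pointwise. As in \citet{scheffe1947},
dominated convergence then gives
\[
\max_i\bigl|p_i^{\mathrm{EB}}-p_i^{\mathrm{oracle}}\bigr|
\le\sup_x\bigl|F_{\hat\theta_n}(x)-F_{\theta_0}(x)\bigr|
\le\int_{\mathbb R}\bigl(f_{\theta_0}(z)-f_{\hat\theta_n}(z)\bigr)_+\,dz
\longrightarrow0
\]
almost surely. For a null statistic $X_i\sim F_{\theta_0}$ the oracle $p$-value
is uniform, so $p_i^{\mathrm{EB}}\xrightarrow{d}\mathrm{Unif}(0,1)$. Thus the
asymptotic exactness shown by \citet{seo2025} also follows without derivative
bounds.

\section{Conclusion and Discussion}\label{sec:3}
Consistency in both truncated null models follows from the strong law of large
numbers, Fatou's lemma and the inequality $\log r\le r-1$. Independence enters
only through the strong law. By Birkhoff's ergodic theorem, the same proof
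therefore applies to any stationary ergodic sequence with marginal density
$f^T_{\theta_0}$.

Two limitations are shared with the original theorems. First, the cutoff $\xi$
is fixed, the truncated model is assumed to be correct, and no rate of
convergence is given. Second, we do not address whether testing procedures
applied to the estimated $p$-values control the false discovery rate.

\begin{thebibliography}{99}

\bibitem[Azzalini(1985)]{azzalini1985}
Azzalini, A. (1985). A class of distributions which includes the normal ones.
\emph{Scandinavian Journal of Statistics}, 12:171--178.

\bibitem[Cuesta and Matr\'an(1986)]{cuesta1986}
Cuesta, J.~A. and Matr\'an, C. (1986). Strong laws of large numbers in abstract
spaces via Skorohod's representation theorem. \emph{Sankhy\=a, Series A},
48:98--103.

\bibitem[Cuesta and Matr\'an(1988)]{cuesta1988}
Cuesta, J.~A. and Matr\'an, C. (1988). The strong law of large numbers for
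$k$-means and best possible nets of Banach valued random variables.
\emph{Probability Theory and Related Fields}, 78:523--534.

\bibitem[Dupa\v{c}ov\'a and Wets(1988)]{dupacova1988}
Dupa\v{c}ov\'a, J. and Wets, R. (1988). Asymptotic behavior of statistical
estimators and of optimal solutions of stochastic optimization problems.
\emph{Annals of Statistics}, 16:1517--1549.

\bibitem[Efron(2004)]{efron2004}
Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a
null hypothesis. \emph{Journal of the American Statistical Association},
99:96--104.

\bibitem[Feinberg et~al.(2014)]{feinberg2014}
Feinberg, E.~A., Kasyanov, P.~O., and Zadoianchuk, N.~V. (2014). Fatou's lemma
for weakly converging probabilities. \emph{Theory of Probability and Its
Applications}, 58:683--689.

\bibitem[Ferguson(1996)]{ferguson1996}
Ferguson, T.~S. (1996). \emph{A Course in Large Sample Theory}. Chapman \& Hall.

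\bibitem[Pinelis(2016)]{pinelis2016}
Pinelis, I. (2016). Optimal-order bounds on the rate of convergence to
normality for maximum likelihood estimators. arXiv:1601.02177.

\bibitem[Scheff\'e(1947)]{scheffe1947}
Scheff\'e, H. (1947). A useful convergence theorem for probability
distributions. \emph{Annals of Mathematical Statistics}, 18:434--438.

\bibitem[Seo et~al.(2025)]{seo2025}
Seo, K., Lim, J., Choi, H., and Jeong, J. (2025). Multiple testing of one-sided
hypotheses with conservative $p$-values. arXiv:2512.24588.

\bibitem[Serfozo(1982)]{serfozo1982}
Serfozo, R. (1982). Convergence of Lebesgue integrals with varying measures.
\emph{Sankhy\=a, Series A}, 44:380--402.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
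\emph{Annals of Mathematical Statistics}, 20:595--601.

\bibitem[Zervos(1999)]{zervos1999}
Zervos, M. (1999). On the epiconvergence of stochastic optimization problems.
\emph{Mathematics of Operations Research}, 24:495--508.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:1} and Theorem~\ref{thm:1}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
For $z\le\xi$, the factor $\Phi(-\theta z/\sqrt{1+\theta^2})$ in \eqref{SN}
lies between $\Phi(-|\xi|)$ and $1$. Hence, for each fixed $\theta\in\Omega$,
\begin{equation}\label{eq:tail}
\log f_\theta^T(z)=
\begin{cases}
-z^2/2+\theta z+O(1)&\text{in model \eqref{G}},\\[2pt]
-z^2/\{2(1+\theta^2)\}+O(1)&\text{in model \eqref{SN}},
\end{cases}
\end{equation}
where $O(1)$ denotes a bounded function of $z\in(-\infty,\xi]$. Taking
$\theta=\theta_0$ shows that $\mathbb E[Z_1^2]<\infty$, and so every
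$M(\theta)$ is finite.

Let $\theta\ne\theta_0$ and $r=f_\theta^T/f_{\theta_0}^T$ on $(-\infty,\xi]$.
By \eqref{eq:tail}, $|\log r(z)|\to\infty$ as $z\to-\infty$, so $r(Z_1)\ne1$
with positive probability. Since $\log r\le r-1$, with equality only at $r=1$,
\[
M(\theta)-M(\theta_0)=\mathbb E[\log r(Z_1)]<\mathbb E[r(Z_1)]-1=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The distribution function $H$ of $Z_1$ is continuous and strictly increasing on
$(-\infty,\xi]$; let $Q:(0,1)\to(-\infty,\xi)$ be its inverse. Let $H_n$ be the
empirical distribution function of $Z_1,\dots,Z_n$, and let $Q_n(u)$ be the
$\lceil nu\rceil$-th smallest of these observations. By the strong law of large
numbers, with probability one,
\[
M_n(\theta_0)\to M(\theta_0)
\qquad\text{and}\qquad
H_n(a)\to H(a)\ \text{ for every rational }a.
\]
Fix such an outcome. The rest of the proof is deterministic.

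\medskip
\emph{Step 1. Sample quantiles.}
Let $u\in(0,1)$ and take rationals $a<Q(u)<b$. Then $H(a)<u<H(b)$. For large
$n$ we therefore have $H_n(a)<u<H_n(b)$, which gives $a<Q_n(u)\le b$. Hence
$Q_n(u)\to Q(u)$.

\medskip
\emph{Step 2. Fatou's lemma.}
The function $Q_n$ equals the $i$-th smallest observation on
$((i-1)/n,\,i/n)$, so
\begin{equation}\label{eq:key}
-M_n(\hat\theta_n)
=\int_0^1-\log f_{\hat\theta_n}\bigl(Q_n(u)\bigr)\,du
+\log\int_{-\infty}^{\xi}f_{\hat\theta_n}(z)\,dz .
\end{equation}
Both integrands are nonnegative, because $0<f_\theta(z)\le2\phi(0)<1$ in either
model.

Pass to any subsequence along which $\hat\theta_n$ converges, say to $\theta$.
By Step~1 and the joint continuity of $(\theta,z)\mapsto f_\theta(z)$, both
integrands in \eqref{eq:key} converge pointwise. Applying Fatou's lemma to each
integral, we obtain
\[
\liminf\bigl\{-M_n(\hat\theta_n)\bigr\}
\ge\int_0^1-\log f_\theta\bigl(Q(u)\bigr)\,du+\log F_\theta(\xi)
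=-M(\theta),
\]
where the equality holds because $Q(U)$ has the law of $Z_1$ when
$U\sim\mathrm{Unif}(0,1)$. Along this subsequence, therefore,
\[
M(\theta_0)=\lim M_n(\theta_0)\le\limsup M_n(\hat\theta_n)\le M(\theta),
\]
and Lemma~\ref{lem:1} forces $\theta=\theta_0$. The bounded sequence
$(\hat\theta_n)$ thus has $\theta_0$ as its only limit point, and so converges
to $\theta_0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:1}}\label{app:b}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
\emph{Model \eqref{SN}.} Put $\omega=\sqrt{1+\theta^2}$. Then
$f_\theta\le1/\omega$ everywhere, and $f_\theta(z)\ge\phi(z/\omega)/\omega$ for
$z\le0$. The second bound gives
$F_\theta(\xi)\ge\Phi(-|\xi|/\omega)\ge\Phi(-|\xi|)$, and hence
\[
M_n(\theta)\le-\tfrac12\log(1+\theta^2)-\log\Phi(-|\xi|).
\]
Since $M_n(\hat\theta_n)\ge M_n(\theta_0)\to M(\theta_0)$, the sequence
$(\hat\theta_n)$ is almost surely bounded. Its limit points lie in the closed
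set $\Omega$, so the proof of Theorem~\ref{thm:1} applies unchanged.

\medskip
\emph{Model \eqref{G}.} Here
\[
M_n(\theta)=\frac1n\sum_{i=1}^n\{\log\phi(Z_i)+\theta Z_i\}
-\log\int_{-\infty}^{\xi}e^{\theta z}\phi(z)\,dz,
\]
which is concave in $\theta$ by H\"older's inequality. Let $\tilde\theta_n$ be
the point of $I=[\theta_0-1,\theta_0+1]$ nearest to $\hat\theta_n$. It lies
between $\theta_0$ and $\hat\theta_n$, so
$M_n(\tilde\theta_n)\ge M_n(\theta_0)$. Theorem~\ref{thm:1}, with parameter
space $I$, gives $\tilde\theta_n\to\theta_0$ almost surely. Thus
$\tilde\theta_n$ is eventually an interior point of $I$, and then it equals
$\hat\theta_n$.
\end{proof}

\end{document}
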